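\documentclass[11pt]{article}
\usepackage[margin=23.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{Worst-Case Regularization Bias of Action-Dependent Policies\\ for Multi-Agent Linear Quadratic Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An action-dependent policy (ADP) lets an agent use the inputs of other agents as well as the states it senses. For multi-agent linear quadratic regulation (LQR), Liu, Jing and Wang showed that an optimal ADP need not exist. They restored convergence of the gradient flow with a penalty $\frac{\lambda}{2}\|L\|^2$ on the action gain $L$, and stated that the resulting bias of the optimal cost is $O(\lambda)$. We show that this rate holds exactly when an optimal ADP exists, and we determine the worst case. For $N$ scalar agents that can be stabilized by distributed state feedback, the bias is always $O(\lambda^{\alpha})$ with $\alpha=2^{-O(N^2)}$. For every $N\ge 800$, we construct graphs and a nonempty open set of plants on which it is $\Theta(\lambda^{\alpha})$ with $\alpha=2^{-\Omega(N^2)}$. On this set the unregularized gradient flow is comparably slow from every initial policy. The same graphs admit plants for which ADPs approach the centralized optimal cost, but coming within a factor of two requires $\|L\|\ge 2^{2^{\Omega(N^2)}}$. In contrast, if the graphs can represent almost every gain, the bias is either $O(\lambda)$ or $\Theta(\sqrt\lambda)$. Our method also shows that it is NP-hard to decide whether ADPs on given graphs can approach the centralized cost.
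\end{abstract}

\section{Introduction}

The centralized LQR cost is coercive and gradient dominant, so policy gradient methods find its minimizer quickly \cite{fazel}. In a multi-agent system this minimizer is usually not implementable, because each agent senses only part of the state. Liu, Jing and Wang \cite{LJW} proposed to narrow the gap with \emph{action-dependent policies} (ADPs) $u=-Kx+Lu$. Here $K$ follows the sensing graph and $L$ follows an acyclic \emph{action dependency graph} (ADG). They found a degree condition, complementary sparsity condition II, that holds exactly when the gains $(I-L)^{-1}K$ cover almost every matrix.

The set of these gains need not be closed. Example 2 of \cite{LJW} tunes one plant parameter so that the best gain is a \emph{hole point}: a limit of representable gains that is not itself representable. The projected gradient flow (PGF) then sends $L$ to infinity. The remedy in \cite{LJW} is to add $\frac\lambda2\|L\|^2$ to the cost. The regularized flow always converges, and the regularized optimal cost tends to the infimum of the original cost as $\lambda\to0$.

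The value of this remedy depends on the speed of that limit. Corollary 3 of \cite{LJW} states the rate $O(\lambda)$, assuming only that distributed state feedback can stabilize the plant. The constant in its derivation, however, is the size of $L$ along a minimizing sequence, which is unbounded at a hole point. One may still hope that hole points matter only for tuned plants, or that they only weaken the rate to something like $\sqrt\lambda$. This leads to the following question.

\textit{What is the best rate that can be guaranteed for the regularization bias, and does it improve for generic plants?}

For $N$ scalar agents the best exponent is $2^{-\Theta(N^2)}$, and it is still $2^{-\Theta(N^2)}$ if a null set of plants is excluded for each pair of graphs.

\subsection{Main contributions}
All results assume that a stabilizing distributed state feedback exists.
\begin{itemize}[leftmargin=12pt]
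\item \textbf{Rates that can be guaranteed:} The bias is $O(\lambda)$ if and only if an optimal ADP exists. It is always $O(\lambda^\alpha)$ with $\alpha=2^{-O(n^2N^2)}$, where $n$ is the state dimension of an agent (see Theorem \ref{thm:upper}). Under complementary sparsity condition II, it is either $O(\lambda)$ or $\Theta(\sqrt\lambda)$ (see Theorem \ref{thm:dense}).

\item \textbf{A matching lower bound on an open set of plants:} Let $N\ge800$, $k=\lfloor N/400\rfloor$ and $D=(2^k+3)^k$. We construct graphs on $N$ scalar agents and a nonempty open set of plants with no optimal ADP. On this set the bias is $\Theta(\lambda^{1/(2D+1)})$, and every solution of the unregularized PGF has cost error $\Omega(t^{-1/(2D)})$ (see Theorem \ref{thm:open}). The ADG has no path of length two, so one round of action messages suffices. This is our main result.

\item \textbf{Barriers to reaching the centralized cost:} On the same graphs there are plants with short rational entries for which ADPs approach the centralized optimal cost, yet a factor-two approximation requires $\|L\|\ge2^D$ (see Theorem \ref{thm:gain}). When the graphs are part of the input, it is NP-hard to decide whether ADPs approach the centralized cost (see Theorem \ref{thm:np}).
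\end{itemize}

\subsection{Related work}
\begin{itemize}[leftmargin=12pt]
\item \textbf{Action-dependent policies:} ADGs were studied for finite action spaces in \cite{ding,gupta}, where the policy set is compact and hole points do not arise. The LQR model, the penalty and the notion of a hole point come from \cite{LJW}. We know of no earlier lower bound on the bias in this model.

\item \textbf{Approximation from sets that are not closed:} De Silva and Lim \cite{dSL} showed that best rank-two approximations fail to exist for an open set of real tensors. Le, Riccietti and Gribonval \cite{LRG} showed that products of two matrices with fixed supports can form a non-closed set, and that approximation by such products is NP-hard. They asked whether non-attainment is confined to a null set. Their model is close to ours, since our ADGs give $(I-L)^{-1}K=K+LK$. M.~Liu \cite{MLiu} exhibited tensors with equal rank and equal border rank whose losses under weight decay have different exponents. We determine how the worst exponent for ADPs scales with the network, and show that it persists under perturbation of the plant.

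\item \textbf{Exponents in semialgebraic optimization:} Basu and Mohammad-Nezhad \cite{BM} used quantifier elimination to bound the convergence exponent of the central path in semidefinite programming. Theorem \ref{thm:upper} is a routine use of the same tool. Repeated squaring is the classical source of exponentially small exponents \cite{sturm}, and polynomial equations have been encoded in sparsity patterns before, for example in \cite{dorfler}. One group of agents per squaring would give only $D=2^{\Omega(N)}$. To fit $\Omega(N^2)$ squarings, we borrow Strassen's idea \cite{strassen} that one matrix product contains quadratically many scalar products once its entries are suitably scaled. In our setting the optimizer chooses the scales, so the equations themselves must force them.
\end{itemize}

\subsection{Organization and notation}
\noindent\textbf{Organization:} Section \ref{sec:pre} formulates the problem and Section \ref{sec:upper} gives the upper bounds. Section \ref{sec:hole} constructs the graphs, and Section \ref{sec:lower} derives the lower bounds. Section \ref{sec:con} concludes. Proofs are in the appendices.

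\noindent\textbf{Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\rho(\cdot)$ for the spectral radius. A coordinate subspace consists of all matrices that vanish on a given set of positions. In asymptotic statements for $\lambda\to0$, $M\to\infty$ or $t\to\infty$, the implied constants may depend on the graphs, the plant and the initial policy.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Multi-agent LQR with action dependencies}
We use the model of \cite{LJW}. Each of $N$ agents has a state in $\mathbb R^n$ and an input in $\mathbb R^m$, with $m\le n$. The agents are \emph{scalar} if $m=n=1$. The dynamics and cost are
\[
x(t+1)=Ax(t)+Bu(t),\qquad \mathbb E\sum_{t\ge0}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big),\qquad \mathbb E[x(0)x(0)^\top]=\Sigma .
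\]
A \emph{plant} is a tuple $\theta=(A,B,Q,R,\Sigma)$ with $B,R$ block diagonal and $Q,R,\Sigma\succ0$. Open sets of plants are understood in the space of all such tuples.

Let $\mathcal S=\{\tilde K:\rho(A-B\tilde K)<1\}$. For $\tilde K\in\mathcal S$, the feedback $u=-\tilde Kx$ has cost $J_0(\tilde K)=\trace(X\Sigma)$, where
\begin{equation}\label{eq:lyap}
X=Q+\tilde K^\top R\tilde K+(A-B\tilde K)^\top X(A-B\tilde K).
\end{equation}
The function $J_0$ is smooth, jointly with the plant, and has compact sublevel sets. Its minimizer is $K_c=(R+B^\top PB)^{-1}B^\top PA$, where $P\succ0$ solves the Riccati equation $P=Q+A^\top PA-A^\top PBK_c$. Put $J_c=J_0(K_c)$. Completion of squares gives the standard identity \cite{fazel}
\begin{equation}\label{eq:diff}
J_0(\tilde K)-J_c=\trace\big(\Delta^\top(R+B^\top PB)\Delta\,Y\big),\qquad \Delta=\tilde K-K_c,
\end{equation}
where $Y=\sum_{t\ge0}(A-B\tilde K)^t\,\Sigma\,((A-B\tilde K)^\top)^t\succeq\Sigma$.

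The sensing graph $\mathcal G_S$ has a self-loop at every agent, and the ADG $\mathcal G_A$ is acyclic. Agent $i$ \emph{senses} $j$ if $(j,i)$ is an edge of $\mathcal G_S$, and \emph{hears} $j$ if $(j,i)$ is an edge of $\mathcal G_A$. The space $\mathcal K\subseteq\mathbb R^{mN\times nN}$ is defined by $K_{ij}=0$ unless $i$ senses $j$. The space $\mathcal L\subseteq\mathbb R^{mN\times mN}$ is defined by $L_{ij}=0$ unless $i$ hears $j$. A \emph{policy} is a pair $(L,K)\in\mathcal L\times\mathcal K$. Set
\[
T(L,K)=(I-L)^{-1}K,\qquad \mathcal M=T(\mathcal L\times\mathcal K),\qquad \mathcal F=T^{-1}(\mathcal S).
\]
With the labels of \cite{LJW}, the three distributed problems are as follows.

\smallskip
\noindent\textbf{Problem $\mathbf P_1$:} minimize $J_0$ over $\mathcal K\cap\mathcal S$.

\noindent\textbf{Problem $\mathbf P_2$:} minimize $J(L,K)=J_0(T(L,K))$ over $\mathcal F$.

\noindent\textbf{Problem $\mathbf P_3$:} minimize $J_\lambda(L,K)=J(L,K)+\frac\lambda2\|L\|^2$ over $\mathcal F$, where $\lambda>0$.

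\begin{assumption}\label{ass:st}
$\mathcal K\cap\mathcal S\neq\emptyset$.
\end{assumption}

\subsection{Regularization bias and gain profile}
Let $J_*$ be the infimum in $\mathbf P_2$. Problem $\mathbf P_3$ is coercive \cite[Proposition 4]{LJW}, and $(L_\lambda,K_\lambda)$ denotes any of its global minimizers.

\begin{definition}
Under Assumption \ref{ass:st}, the \emph{bias} and the \emph{gain profile} are
\[
b(\lambda)=J_\lambda(L_\lambda,K_\lambda)-J_*,\qquad
\phi(M)=\inf\{J(L,K):(L,K)\in\mathcal F,\ \|L\|\le M\}-J_* .
\]
\end{definition}

The PGF of $J$ is its gradient flow in $\mathcal L\times\mathcal K$. Its solutions exist for all $t\ge0$ \cite[Lemma 4]{LJW}. The integral of the squared speed equals the decrease of $J$, so the Cauchy--Schwarz inequality gives, as observed there,
\begin{equation}\label{eq:speed}
\|L(t)-L(0)\|^2\le t\,J(L(0),K(0)).
\end{equation}
The gain profile therefore controls both the bias and the flow.

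\begin{lemma}\label{lem:profile}
Suppose that Assumption \ref{ass:st} holds and $\phi(M)=\Theta(M^{-p})$ for some $p>0$. Then $J_*$ is not attained, and both $b(\lambda)$ and $J(L_\lambda,K_\lambda)-J_*$ are $\Theta(\lambda^{p/(p+2)})$. Every solution of the PGF of $J$ satisfies $J(L(t),K(t))-J_*=\Omega(t^{-p/2})$.
\end{lemma}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\noindent\textbf{Question:} \textit{How slowly can $b(\lambda)$ and $\phi(M)$ decay in a network of $N$ agents?}

\section{Upper bounds on the regularization bias}\label{sec:upper}

We begin with a bound for arbitrary graphs.

\begin{theorem}[General rate]\label{thm:upper}
There is an absolute constant $C$ such that the following statements hold under Assumption \ref{ass:st}.

1) $b(\lambda)=O(\lambda)$ if and only if $J_*$ is attained.

2) Either $b(\lambda)=0$ for all small $\lambda$, or $b(\lambda)=\Theta(\lambda^\alpha)$ for a rational $\alpha\in[2^{-Cn^2N^2},1]$.
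\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

The degree condition of \cite{LJW} improves this bound sharply.

\begin{assumption}[Complementary sparsity condition II]\label{ass:den}
For each agent $i$, the in-degrees in $\mathcal G_A$ and $\mathcal G_S$ satisfy $m\deg_A(i)+n\deg_S(i)\ge nN$.
\end{assumption}

\begin{theorem}[Rate under complementary sparsity]\label{thm:dense}
Under Assumptions \ref{ass:st} and \ref{ass:den}, $J_*=J_c$. If $K_c\in\mathcal M$, then $b(\lambda)=O(\lambda)$. Otherwise $\phi(M)=\Theta(M^{-2})$ and $b(\lambda)=\Theta(\sqrt\lambda)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\noindent\textbf{Example 1:} Take two scalar agents. Agent 1 senses both states, while agent 2 senses itself and hears agent 1. Let $A=\left[\begin{smallmatrix}0&0\\2&0\end{smallmatrix}\right]$ and $B=Q=R=\Sigma=I$. Both assumptions hold, $P=\blkdiag(3,1)$, and $K_c=A/2$. Every representable gain satisfies $\tilde K_{21}=L_{21}\tilde K_{11}$, so $K_c\notin\mathcal M$. Hence $b(\lambda)=\Theta(\sqrt\lambda)$.\hfill$\square$

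\begin{remark}
The rate $O(\lambda)$ in \cite[Corollary 3]{LJW} thus needs the additional hypothesis that $J_*$ is attained. That hypothesis holds under Assumption 4 of \cite{LJW}, which is where the rate is used in that paper.
\end{remark}

\section{Hole points of high order}\label{sec:hole}

From now on the agents are scalar. In this section we construct graphs for which $\mathcal M$ has a hole point that can only be approached with very large $L$. No plant is involved yet.

\subsection{Embedding matrix equations in the graphs}

The entries of $L$ and $K$ are free, so we cannot impose polynomial equations on them exactly. We can, however, make an agent output a residual divided by a small number $z$. If the output must be small, then the residual must be small relative to $z$. This motivates the following definition.

\begin{definition}
Let $Z$ be a $d\times d$ matrix whose entries are zeros and pairwise distinct unknowns. Write $\xi$ for the vector of unknowns, and designate one of them as $z$. A \emph{program} is a list of matrix equations
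\begin{equation}\label{eq:prog}
\Big(\sum_{\nu=1}^{\bar\nu}\sigma_\nu Z_\nu Z'_\nu\Big)_{ij}=0\qquad\text{for }(i,j)\in\mathcal I .
\end{equation}
Here $\sigma_\nu=\pm1$, each $Z_\nu$ is an $r\times r$ submatrix of $Z$, and each $Z'_\nu$ is an $r\times r$ submatrix of $Z$ or $I_r$. The order $r$, the number of terms $\bar\nu$ and the set of positions $\mathcal I$ depend on the equation. The \emph{size} is $\ell=d+\sum r\bar\nu$, with the sum taken over the list.

Each scalar equation in \eqref{eq:prog} is a signed sum of monomials $\mu$ of degree one or two. A \emph{$\delta$-perturbation} replaces each scalar equation by
\begin{equation}\label{eq:pert}
\sum_\mu\pm\,\kappa_\mu\,\mu(\xi)=\beta z,\qquad |\kappa_\mu-1|\le\delta,\quad|\beta|\le\delta,
\end{equation}
with the same signs and with separate coefficients for each equation.
\end{definition}

A matrix equation of order $r$ can contain $r^2$ scalar equations. The next result implements it with only $O(r)$ agents per term.

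\begin{proposition}[Embedding]\label{pro:embed}
There is an absolute integer constant $C_0\ge2$ with the following property. Given a program of size $\ell$ and $N\ge11\ell$, one can construct in time polynomial in $N$:
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item graphs on $N$ agents, partitioned into $\mathcal V_0,\mathcal V_1,\mathcal V_2$, with all edges of $\mathcal G_A$ going from $\mathcal V_1$ to $\mathcal V_2$;
\item a coordinate subspace $\mathcal W\subseteq\mathbb R^{N\times N}$, with orthogonal projection $\Pi$, and a matrix $K^0\in\mathcal W$ with entries in $\{0,\pm1\}$, supported on $(\mathcal V_1\cup\mathcal V_2)\times\mathcal V_0$;
\item distinct positions in $\mathcal V_1\times\mathcal V_0$, one for each unknown, at which all matrices in $\mathcal W$ vanish.
\end{itemize}
Say that a policy \emph{realizes} $(W,\xi)$ if $\Pi T(L,K)=W$ and $T(L,K)$ has the entries $\xi$ at these positions. Consider the domain $W\in\mathcal W$, $\|W-K^0\|<1/C_0$, $\|\xi\|_\infty<1$. On it there are smooth functions $\kappa_\mu(W,\xi)$ and $\beta(W,\xi)$, whose values form a $C_0\ell\|W-K^0\|$-perturbation, such that:

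1) some policy realizes $(W,\xi)$ if and only if $z\ne0$ and $\xi$ solves \eqref{eq:pert} with these coefficients;

2) every policy that realizes $(W,\xi)$ satisfies
\begin{equation}\label{eq:embed}
\|T(L,K)-W\|\le2N\|\xi\|_\infty,\qquad \frac1{2|z|}\le\|L\|\le\frac{2N}{|z|}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{app:embed}.\end{proof}

\subsection{A program of size $O(k)$ with $k^2$ squarings}

Fix $k\ge2$ and let $D=(2^k+3)^k$. Let $H,F,G$ have rows and columns indexed by $0,\dots,3k$. For $1\le i\le k$, place the following unknowns of \emph{level} $i$ on their $i$th superdiagonals:
\[
H_{j,j+i}=h_{i,j}\ \ (0\le j\le2k),\qquad F_{j,j+i}=f_{i,j}\ \ (0\le j\le k),\qquad G_{j+i,j+2i}=g_{i,j}\ \ (0\le j<k).
\]
All other entries are zero. Put $Z=\blkdiag(H,F,G,w,z)$, with two further unknowns $w$ and $z$. We assign level $k+1$ to $z$, and write $h_{k+1,0}=z$ and $s=h_{1,0}$. A superscript $-$ deletes the last row and column of a matrix, and a superscript $+$ deletes the first. In both cases the result is indexed from $0$. The \emph{squaring program} consists of the following equations, for $1\le i\le k$:
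\begin{subequations}\label{eq:sq}
\begin{align}
(H^+-H^-)_{j,j+i}&=0 &&(0\le j<2k),\label{eq:a}\\
(H^-G^--F^-H^-)_{j,j+2i}&=0 &&(0\le j<k),\label{eq:b}\\
(F^+H^--F^-G^-)_{j,j+2i}&=0 &&(0\le j<k),\label{eq:c}\\
f_{i,0}-h_{i,0}^2&=0,\label{eq:d}\\
h_{i+1,0}-f_{i,0}f_{i,k}&=0,\label{eq:e}\\
w^2-s f_{1,0}&=0.\label{eq:f}
\end{align}
\end{subequations}
These are three matrix equations of order $3k$ and $2k+1$ of order one. The size is $(9k+5)+18k+(4k+2)\le35k$.

Entry $(j,j+2i)$ of each product in \eqref{eq:b} and \eqref{eq:c} has at most $k$ monomials. In each of them the levels of the two factors add up to $2i$. Hence these equations read
\begin{equation}\label{eq:main}
h_{i,j}\,g_{i,j}-f_{i,j}\,h_{i,j+i}+\cdots=0,\qquad f_{i,j+1}\,h_{i,j+i}-f_{i,j}\,g_{i,j}+\cdots=0,
\end{equation}
where the dots stand for at most $2k$ quadratic monomials, \emph{each with a factor of level greater than $i$}.

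To see the intended behavior, ignore the dots. Equation \eqref{eq:a} makes all $h_{i,j}$ equal to one number $h$. Then \eqref{eq:main} gives $g_{i,j}=f_{i,j}$ and squares the ratio $f_{i,j}/h$ at each step. By \eqref{eq:d} and \eqref{eq:e}, level $i$ turns $h$ into $h^{2^k+3}$, so $z=s^D$. Finally, \eqref{eq:f} gives $w^2=s^3$ and fixes the sign of $s$. The next lemma shows that neither the omitted monomials nor a perturbation can make $z$ much larger.

\begin{lemma}\label{lem:force}
Let $\delta=10^{-4}/k$. Suppose that $\xi$ solves a $\delta$-perturbation of \eqref{eq:sq}, with $\|\xi\|_\infty\le\delta$ and $z\neq0$. Then $s>0$, $\|\xi\|_\infty\le2s$, and $72|z|\le(72s)^D$.
\end{lemma}
\begin{proof}See Appendix \ref{app:sq}.\end{proof}

Put $\epsilon_N=10^{-4}/(C_0N^2)$. For $N\ge800$, take $k=\lfloor N/400\rfloor$ and apply Proposition \ref{pro:embed} to \eqref{eq:sq}. We call the resulting graphs the \emph{squaring graphs}. Let $E$ be the matrix with a single $1$, at the position of $s$.

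\begin{proposition}\label{pro:cusp}
The squaring graphs have the following properties.

1) If $\tilde K=T(L,K)$ and $\|\tilde K-K^0\|\le\epsilon_N$, then $s=\langle E,\tilde K\rangle$ is positive, and
\[
\|\tilde K-\Pi\tilde K\|\le4Ns,\qquad \|L\|\ge(72s)^{-D}.
\]

2) There are $r_0,s_0>0$ such that, for all $W\in\mathcal W$ with $\|W-K^0\|\le r_0$ and all $s\in(0,s_0]$, some policy satisfies $\|T(L,K)-W\|\le4Ns$ and $\|L\|\le4Ns^{-D}$.
\end{proposition}
\begin{proof}See Appendix \ref{app:sq}.\end{proof}

Thus every point of $\mathcal W$ near $K^0$ is a hole point. In the directions normal to $\mathcal W$, the nearby part of $\mathcal M$ lies in a pointed cone around $E$. This is what makes the lower bound stable under changes of the plant.

\section{Lower bounds for policy optimization}\label{sec:lower}

\subsection{Slow decay on an open set of plants}

For a partition as in Proposition \ref{pro:embed}, let $\mathcal N$ be the space of matrices supported on $(\mathcal V_1\cup\mathcal V_2)\times\mathcal V_0$. It contains $K^0$ and $E$. Every matrix in $\mathcal N$ is the centralized optimal gain of a simple plant.

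\begin{lemma}\label{lem:plant}
For $\bar K\in\mathcal N$ and $r>0$, let $\theta(\bar K,r)$ be the plant with $A=(1+r)\bar K$, $R=rI$ and $B=Q=\Sigma=I$. It satisfies Assumption \ref{ass:st}, with $K_c=\bar K$ and $J_c=N+r(1+r)\|\bar K\|^2$. Moreover, $\mathcal N\subseteq\mathcal S$ and
\begin{equation}\label{eq:quad}
J_0(\tilde K)\ge J_c+(1+r)\|\tilde K-\bar K\|^2\quad\text{for }\tilde K\in\mathcal S,\qquad\text{with equality for }\tilde K\in\mathcal N .
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:open}.\end{proof}

Our main result is obtained by perturbing $\theta(K^0-\gamma E,1)$ for a small $\gamma>0$.

\begin{theorem}[Worst-case rate on an open set]\label{thm:open}
Let $N\ge800$, $k=\lfloor N/400\rfloor$ and $D=(2^k+3)^k$. For the squaring graphs there is a nonempty open set of plants, all satisfying Assumption \ref{ass:st}, on which the following statements hold.

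1) $J_*$ is not attained, and $\phi(M)=\Theta(M^{-1/D})$.

2) Both $b(\lambda)$ and $J(L_\lambda,K_\lambda)-J_*$ are $\Theta(\lambda^{1/(2D+1)})$.

3) From every initial policy in $\mathcal F$, the PGF of $J$ satisfies $J(L(t),K(t))-J_*=\Omega(t^{-1/(2D)})$.
\end{theorem}
\begin{proof}See Appendix \ref{app:open}.\end{proof}

Since $D\ge2^{k^2}$, Theorems \ref{thm:upper} and \ref{thm:open} show that the smallest bias exponent for $N$ scalar agents is $2^{-\Theta(N^2)}$. Statement 1) does not depend on the algorithm or the penalty. Any policy with cost error $\varepsilon$ has $\|L\|=\Omega(\varepsilon^{-D})$ as $\varepsilon\to0$.

\subsection{Barriers to reaching the centralized cost}

Theorem \ref{thm:open} is asymptotic. For other plants on the same graphs, the obstruction appears at any prescribed approximation ratio.

\begin{theorem}[Doubly exponential action gains]\label{thm:gain}
Let $N$, $D$ and the graphs be as in Theorem \ref{thm:open}, and let $\Gamma\ge2$ be an integer. There is a plant satisfying Assumption \ref{ass:st}, with rational entries of $O(\log(N\Gamma))$ bits, such that $J_*=J_c$ and
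\[
J(L,K)\le\Gamma J_c\quad\Longrightarrow\quad\|L\|\ge2^D\qquad\text{for all }(L,K)\in\mathcal F .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:gain}.\end{proof}

For this plant, \eqref{eq:speed} shows that the PGF started at $(0,K_0)$ needs time at least $4^D/J(0,K_0)$ to reach cost $\Gamma J_c$. This applies to Algorithm 1 of \cite{LJW}. Also, $\frac\lambda2\|L_\lambda\|^2\le J(0,0)$, so a minimizer of $\mathbf P_3$ reaches that cost only if $\lambda\le2J(0,0)\,4^{-D}$.

Whether an ADP \emph{attains} $J_c$ is decided from $K_c$ by a rank test \cite[Proposition 2]{LJW}. Whether ADPs \emph{approach} $J_c$ is a harder question.

\begin{theorem}[Hardness]\label{thm:np}
Given graphs on $N$ scalar agents and a rational plant satisfying Assumption \ref{ass:st}, it is NP-hard to distinguish $J_*=J_c$ from $J_*\ge2^NJ_c$. This holds even if $A^2=0$, the ADG has no path of length two, and $\mathbf P_1$ is solved by the orthogonal projection of $K_c$ onto $\mathcal K$.
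\end{theorem}
\begin{proof}See Appendix \ref{app:gain}.\end{proof}

\begin{remark}
These are worst-case statements about the graphs. The squaring graphs have $\Theta(N^2)$ sensing edges and, by Theorem \ref{thm:dense}, violate Assumption \ref{ass:den}. We have not optimized the constant $400$, and we give no lower bound on the size of the open set in Theorem \ref{thm:open}.
\end{remark}

\section{Conclusion}\label{sec:con}

Partial regularization of action-dependent LQR has bias $O(\lambda)$ exactly when an optimal policy exists. Under complementary sparsity condition II, the only other possibility is $\Theta(\sqrt\lambda)$. For general graphs on $N$ scalar agents, the worst exponent is $2^{-\Theta(N^2)}$, and an exponent of this order occurs on an open set of plants. Hence genericity of the plant cannot replace a condition on the graphs. It remains open to find the worst exponent for graphs of bounded degree, and to find sparse graph classes whose exponent is independent of $N$.

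\appendix
\section*{Appendix}

\section{Proofs of Lemma \ref{lem:profile} and Theorems \ref{thm:upper} and \ref{thm:dense}}\label{app:upper}

Since $J(L_\lambda,K_\lambda)\ge J_*$, we always have
\begin{equation}\label{eq:Lb}
\|L_\lambda\|^2\le2b(\lambda)/\lambda .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
The function $\phi$ is nonincreasing and positive for all large $M$, so $J_*$ is not attained. From the definitions,
\[
b(\lambda)=\inf_{M\ge0}\big[\phi(M)+\lambda M^2/2\big].
\]
Let $M_\lambda=\lambda^{-1/(p+2)}$. At $M=M_\lambda$ both summands are $\Theta(\lambda^{p/(p+2)})$. The first is nonincreasing in $M$ and the second is increasing, so $b(\lambda)$ has this order. By \eqref{eq:Lb}, $\|L_\lambda\|=O(M_\lambda)$. Hence $b(\lambda)\ge J(L_\lambda,K_\lambda)-J_*\ge\phi(\|L_\lambda\|)=\Omega(M_\lambda^{-p})$. Along the PGF, \eqref{eq:speed} gives $\|L(t)\|=O(\sqrt t)$, and $J(L(t),K(t))-J_*\ge\phi(\|L(t)\|)$ gives the last claim.
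\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
1) Every $(L,K)\in\mathcal F$ gives $0\le b(\lambda)\le J(L,K)-J_*+\lambda\|L\|^2/2$. Thus $b(\lambda)\to0$, and $b(\lambda)=O(\lambda)$ if a minimizer exists. Conversely, let $b(\lambda)=O(\lambda)$. Then $L_\lambda$ is bounded by \eqref{eq:Lb}, and $T(L_\lambda,K_\lambda)$ stays in a compact sublevel set of $J_0$. Along a sequence $\lambda\to0$ they converge to some $L\in\mathcal L$ and $\tilde K\in\mathcal S$. Then $K_\lambda\to(I-L)\tilde K\in\mathcal K$, and the limiting policy has cost $J_*$.

2) We use two standard facts from real algebraic geometry \cite{BPR}. First, let a subset of $\mathbb R^{2+v}$ be defined by real polynomial equations and inequalities of degree at most four. Its projection to $\mathbb R^2$ is a finite Boolean combination of sign conditions on polynomials of degree $2^{O(v)}$ \cite[Theorem 14.16]{BPR}. Second, a semialgebraic function of $\lambda>0$ either vanishes near $0$ or is asymptotic to $c\lambda^\alpha$, with $c\ne0$ and $\alpha$ rational.

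Equation \eqref{eq:lyap} has a solution $X\succeq0$ exactly when $\tilde K\in\mathcal S$, because $Q\succ0$. So for $\lambda>0$, we have $y>b(\lambda)$ if and only if there are $L\in\mathcal L$, $K\in\mathcal K$, a gain $\tilde K$ and $S\in\mathbb R^{nN\times nN}$ with
\[
(I-L)\tilde K=K,\qquad X=SS^\top\text{ solves \eqref{eq:lyap}},\qquad \trace(SS^\top\Sigma)+\tfrac\lambda2\|L\|^2<J_*+y .
\]
This system has degree at most four and $v\le4n^2N^2$ quantified variables. Hence $\{(\lambda,y):\lambda>0,\ y>b(\lambda)\}$ is described by finitely many nonzero polynomials of degree at most $2^{Cn^2N^2}$. In particular, $b$ is semialgebraic.

Suppose that $b(\lambda)\sim c\lambda^\alpha$ with $c>0$. Then $\alpha>0$, because $b(\lambda)\to0$. Each point $(\lambda,b(\lambda))$ is on the boundary of the set above, so one of the polynomials vanishes there. Some fixed polynomial therefore vanishes at such points along a sequence $\lambda\to0$. Two of its monomials, $\lambda^iy^j$ and $\lambda^{i'}y^{j'}$, must then have equal order $i+\alpha j=i'+\alpha j'$. Thus $\alpha=(i-i')/(j'-j)\ge2^{-Cn^2N^2}$. Finally, $b$ is nonnegative and concave, being an infimum of affine functions. So $b(\lambda)/\lambda$ is nonincreasing, and $\alpha\le1$.
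\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
We use the row-by-row description of $\mathcal M$ from \cite[Theorem 1]{LJW}. Restrict $\tilde K$ to the columns of the agents that $i$ does not sense. Let $\mathcal X_i(\tilde K)$ consist of the rows of agent $i$, and let $\mathcal Y_i(\tilde K)$ consist of the rows of the agents that $i$ hears. If $L_i$ collects the free blocks in block row $i$ of $L$, then
\begin{equation}\label{eq:row}
(I-L)\tilde K\in\mathcal K\iff L_i\,\mathcal Y_i(\tilde K)=\mathcal X_i(\tilde K)\ \text{ for all }i .
\end{equation}
Assumption \ref{ass:den} says that each $\mathcal Y_i$ has at least as many rows as columns. If it has no columns, we take $L_i=0$.

In suitable orthonormal bases, $\mathcal Y_i(K_c)=\left[\begin{smallmatrix}Y_1&0\\0&0\end{smallmatrix}\right]$ with $Y_1$ invertible; blocks may be empty. For a gain $V$, split $\mathcal Y_i(V)$ into corresponding blocks $V_{11},V_{12},V_{21},V_{22}$. The map $\mathcal Y_i$ is onto, so for almost every $V$ the block $V_{22}$ has full column rank for all $i$. Fix such a $V$. As $\tau\downarrow0$,
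\[
\blkdiag(I,\tau^{-1}I)\,\mathcal Y_i(K_c+\tau V)\to\begin{bmatrix}Y_1&0\\V_{21}&V_{22}\end{bmatrix},
\]
which has full column rank. So $\mathcal Y_i(K_c+\tau V)$ has a left inverse of norm $O(1/\tau)$. By \eqref{eq:row}, $K_c+\tau V$ is represented with $\|L\|=O(1/\tau)$. Its cost is $J_c+O(\tau^2)$ by \eqref{eq:diff}. Hence $J_*=J_c$ and $\phi(M)=O(M^{-2})$.

If $K_c\in\mathcal M$, Theorem \ref{thm:upper} gives $b(\lambda)=O(\lambda)$. Otherwise, by \eqref{eq:row}, there are an agent $i$ and a unit vector $x$ with $\mathcal Y_i(K_c)x=0$ and $\mathcal X_i(K_c)x\ne0$. For any policy, put $\Delta=T(L,K)-K_c$. Then
\[
\|\mathcal X_i(K_c)x\|=\|L_i\mathcal Y_i(\Delta)x-\mathcal X_i(\Delta)x\|\le(1+\|L\|)\|\Delta\| .
\]
With \eqref{eq:diff}, this gives $\phi(M)=\Omega(M^{-2})$. Apply Lemma \ref{lem:profile} with $p=2$.
\end{proof}

\section{Proof of Proposition \ref{pro:embed}}\label{app:embed}

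\begin{proof}
Call the agents in $\mathcal V_0,\mathcal V_1,\mathcal V_2$ \emph{sources}, \emph{speakers} and \emph{listeners}. We will declare some positions in $\mathcal V_1\times\mathcal V_0$ to be \emph{units} or \emph{registers}, and some in $\mathcal V_2\times\mathcal V_0$ to be \emph{tests}. A unit has a nominal value $\pm1$, and a test has a nominal value $0$ or $1$.

The sensing graph is complete, with two exceptions. A speaker $a$ senses a source $q$ only if $(a,q)$ is a unit or a register. A listener $p$ does not sense $q$ if $(p,q)$ is a test. Let $\mathcal W$ consist of the matrices that vanish on $\mathcal V_1\times\mathcal V_0$ outside the units. Let $K^0$ have the nominal values at units and tests, and zeros elsewhere.

Only listeners hear, and they hear only speakers. Let $L\in\mathcal L$ and $W=\Pi\tilde K$. Then $(I-L)\tilde K\in\mathcal K$ if and only if $\tilde K-W$ is supported on the registers and
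\begin{equation}\label{eq:test}
\sum_aL_{pa}\tilde K_{aq}=W_{pq}\qquad\text{for every test }(p,q).
\end{equation}
The sum runs over the speakers that are heard by $p$ and sense $q$. We fix $(W,\xi)$ and solve \eqref{eq:test} while describing the construction.

Put $\epsilon=\|W-K^0\|$. In this proof all implied constants are absolute. We write $y\simeq1$ if $y$ is a smooth function of $(W,z)$ equal to $1+O(\epsilon)$. For an unknown $\xi_j$, we write $y\simeq\xi_j$ if $y=\kappa\xi_j+\beta z$ with $\kappa\simeq1$ and $1+\beta\simeq1$.

\smallskip
\emph{Step 1: Storage.} An \emph{array} for a matrix of zeros and unknowns has a speaker for each row, a source for each column, and a register for each unknown. Create an array for $Z$, called the original array. Its registers are the positions that hold $\xi$.

\smallskip
\emph{Step 2: A common scale.} Add a speaker $o$, a source $q_o$, and a register $(o,q_o)$, whose value we call $z'$. Every listener $p$ hears $o$ and has a test $(p,q_o)$ of nominal value $1$.

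For each speaker $a$ of an array, including the arrays created below, add a source $q_a$. Add units $(a,q_a)$ and $(o,q_a)$ of nominal values $1$ and $-1$. To \emph{lock} $p$ to $a$ means to let $p$ hear $a$ and to declare a test $(p,q_a)$ of nominal value $0$. The two kinds of tests read
\begin{equation}\label{eq:lock}
L_{po}\,z'=W_{pq_o},\qquad L_{pa}W_{aq_a}+L_{po}W_{oq_a}=W_{pq_a}.
\end{equation}

Let $(a,q)$ be the original register of $z$. Add a listener $p_*$, locked to $a$, with a test $(p_*,q)$ of nominal value $1$. This test says $L_{p_*a}z=W_{p_*q}$. It is solvable exactly when $z\ne0$, and then $zL_{p_*a}\simeq1$. Equations \eqref{eq:lock} for $p_*$ now determine $L_{p_*o}$ and $z'$, with $zL_{p_*o}\simeq1$ and $z'/z\simeq1$. For every other listener $p$, they determine $L_{po}$, and $L_{pa}$ for each speaker $a$ to which $p$ is locked. These satisfy $zL_{po}\simeq1$ and $zL_{pa}\simeq1$.

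\smallskip
\emph{Step 3: Reading.} Let $p$ be locked to $a$, let $(a,q)$ be a register, and let $c$ be another speaker. We say that $p$ \emph{reads $(a,q)$ through $c$ with sign $\sigma$} if $p$ hears $c$, $(c,q)$ is a unit of nominal value $-\sigma$, and $(p,q)$ is a test of nominal value $0$. Suppose that $a$ and $c$ are the only speakers heard by $p$ that sense $q$. Multiplied by $z$, the test becomes
\begin{equation}\label{eq:read}
(zL_{pa})\tilde K_{aq}+(zL_{pc})W_{cq}=W_{pq}\,z .
\end{equation}
It determines either of $\tilde K_{aq}$ and $\sigma zL_{pc}$ from the other. If one of them is $\simeq\xi_j$, then so is the other.

\smallskip
\emph{Step 4: Copies.} Create a new array for each occurrence of a factor $Z_\nu$ or $Z'_\nu$ in the program. Within one matrix equation, the arrays of the right factors $Z'_\nu$ share their $r$ sources. All other agents of these arrays are distinct. If the factor is $I_r$, its array has diagonal units of nominal value $1$ and no registers.

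For any other factor, add listeners $p_1,\dots,p_r$ and speakers $c_1,\dots,c_r$. Lock $p_i$ to the speakers of row $i$ of the factor in the original array and in the new array. For each unknown at position $(i,j)$ of the factor, let $p_i$ read both of its registers through $c_j$ with sign $+1$.

The condition in Step 3 holds for these reads. Indeed, $o$ senses no source of an array. An original speaker senses no source of a new array, and a speaker of a new array senses no source of the original one. The speaker $c_j$ senses only the two sources of column $j$. So the first read determines $L_{p_ic_j}$, and the second determines the new register. Its value is $\simeq$ the corresponding unknown.

\smallskip
\emph{Step 5: Products.} For each matrix equation, add listeners $p'_1,\dots,p'_r$. For each $\nu$, lock $p'_i$ to the $i$th speaker of the array of $Z_\nu$. Let $p_i'$ read each register $(i,j)$ of that array through the $j$th speaker of the array of $Z'_\nu$, with sign $\sigma_\nu$. Apart from $o$, the listener $p'_i$ hears one speaker of each left array, and otherwise only speakers of right arrays. Among the latter, only the $j$th speaker of the array of $Z'_\nu$ senses the $j$th source of the array of $Z_\nu$. So Step 3 applies and determines all remaining entries of $L$.

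For $(i,j)\in\mathcal I$, declare a test of nominal value $0$ between $p'_i$ and the $j$th shared source $q$. Among the speakers heard by $p'_i$, only those of right arrays sense $q$. Multiplied by $z$, this test is entry $(i,j)$ of \eqref{eq:prog} with two changes. Every nonzero entry of a factor is replaced by a quantity $\simeq$ that entry, and the right side is $W_{p'_iq}z$. There are at most $\ell$ summands, each of the form
\[
\sigma_\nu(\kappa\xi_e+\beta z)(\kappa'\xi_{e'}+\beta'z)\qquad\text{or}\qquad\sigma_\nu(\kappa\xi_e+\beta z)\kappa' .
\]
Expand them, and move all terms containing $\beta$ or $\beta'$ to the right. Since $\|\xi\|_\infty<1$, this gives \eqref{eq:pert} with smooth coefficients $\kappa_\mu=1+O(\epsilon)$ and $\beta=O(\ell\epsilon)$.

\smallskip
\emph{Step 6: Conclusion.} Apart from these last tests, each test determined exactly one new quantity: an entry of $L$, or a register outside the original array. Each such quantity was determined exactly once. Hence \eqref{eq:test} is solvable if and only if $z\ne0$ and \eqref{eq:pert} holds. This proves 1).

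Each coefficient in a relation $\simeq$ was computed from $z$ and entries of $W$ by a bounded number of arithmetic operations, with denominators $\pm1+O(\epsilon)$. So one absolute constant $C_0$ suffices. Enlarge it so that $\epsilon<1/C_0$ implies three bounds: all $|zL_{pa}|\le2$, $|zL_{p_*o}|\ge1/2$, and all registers have modulus at most $2\|\xi\|_\infty$. This proves 2).

The original array, its lock sources, $o$, $q_o$ and $p_*$ use $3d+3$ agents. A term of order $r$ uses at most $5r$ agents for each of its two factors, and at most $r$ listeners in Step 5. The total is at most $11\ell$. Add unused sources to reach $N$.
\end{proof}

\section{Proofs of Lemma \ref{lem:force} and Proposition \ref{pro:cusp}}\label{app:sq}

\begin{proof}[Proof of Lemma \ref{lem:force}]
Let $\eta_i=|h_{i,0}|$. We prove by downward induction on $i$ that
\begin{equation}\label{eq:ind}
\eta_i>0,\quad\text{and every unknown of level at least $i$ has modulus at most }2\eta_i .
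\end{equation}
For $i=k+1$ this holds because $z\neq0$. Assume it for $i+1$. Write $\eta=\eta_i$ and $\eta'=\eta_{i+1}$, and drop the index $i$ from unknowns of level $i$.

Divide each perturbed equation by the coefficient of its first monomial, using the order in \eqref{eq:main} for \eqref{eq:b} and \eqref{eq:c}. This gives
\begin{gather}
h_{j+1}=\kappa h_j+e,\qquad f_0=\kappa h_0^2+e,\qquad h_{i+1,0}=\kappa f_0f_k+e,\label{eq:short}\\
h_jg_j=\kappa f_jh_{j+i}+e',\qquad f_{j+1}h_{j+i}=\kappa f_jg_j+e'.\label{eq:long}
\end{gather}
The numbers $\kappa,e,e'$ vary between equations. We have $|\kappa-1|\le3\delta$ and $|e|\le2\delta|z|\le4\delta\eta'$. Each monomial omitted in \eqref{eq:main} has modulus at most $2\eta'\delta$. Hence $|e'|\le(8k+4)\delta\eta'\le10^{-3}\eta'$.

\smallskip
\emph{Step 1: The levels are separated.} The third equation of \eqref{eq:short} gives $\eta'\le2|f_0||f_k|\le2\delta|f_0|$. The second then gives $|f_0|\le(1+3\delta)\eta^2+8\delta^2|f_0|$, so $|f_0|\le2\eta^2$. Therefore $\eta>0$, and
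\begin{equation}\label{eq:chi}
0<\chi:=\eta'/\eta^2\le4|f_k|\le4\delta .
\end{equation}
In particular, $\eta'\le\eta/4$. As long as $|h_j|\le2\eta$, the first equation gives $|h_{j+1}-h_j|\le7\delta\eta$. Since $14k\delta<1/2$, we obtain $\eta/2\le|h_j|\le2\eta$ for $0\le j\le2k$.

\smallskip
\emph{Step 2: Squaring down to a floor.} Put $\bar f_j=|f_j|/\eta$ and $\bar g_j=|g_j|/\eta$. From \eqref{eq:long} and Step 1,
\[
\bar g_j\le5\bar f_j+\chi,\qquad \bar f_{j+1}\le3\bar f_j\bar g_j+\chi/2\qquad(0\le j<k).
\]
Let $y_j=36\max\{\bar f_j,\chi\}$. Then $\bar g_j\le y_j/6$ and $36\bar f_{j+1}\le(y_j^2+36\chi)/2$. Hence $y_{j+1}\le\max\{y_j^2,36\chi\}$. We have $\bar f_0\le2\eta$, $72\eta\le1$ and $36\chi\le1$, so induction on $j$ gives
\begin{equation}\label{eq:floor}
y_j\le\max\{(72\eta)^{2^j},\,36\chi\}\le1\qquad(0\le j\le k).
\end{equation}
Thus $|f_j|\le\eta$ and $|g_j|\le\eta$. Together with Step 1, this proves \eqref{eq:ind} for $i$.

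\smallskip
\emph{Step 3: The floor is not reached.} By \eqref{eq:chi}, $\chi\le4\eta\bar f_k\le\eta y_k/9$. If $y_k\le36\chi$, then $\chi\le4\eta\chi<\chi$, which is impossible. So \eqref{eq:floor} gives $y_k\le(72\eta)^{2^k}$. Since $\eta'=\eta^2\chi\le\eta^3y_k/9$, we conclude that
\begin{equation}\label{eq:level}
\eta_{i+1}\le\eta_i^3/9,\qquad 72\eta_{i+1}\le(72\eta_i)^{2^k+3}.
\end{equation}

\smallskip
Iterating \eqref{eq:level} over all levels yields $72|z|\le(72|s|)^D$. We also have $|z|\le2\eta_2\le|s|^3$. So the perturbed equations \eqref{eq:d} for $i=1$ and \eqref{eq:f} have remainders of modulus at most $2\delta|s|^3$. Substituting the former into the latter gives $|w^2-s^3|\le|s|^3/2$. Since $s\ne0$, this forces $s>0$ and $|w|\le s$. With \eqref{eq:ind} for $i=1$, we get $\|\xi\|_\infty\le2s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:cusp}]
1) The policy realizes a pair $(W,\xi)$ with $\|W-K^0\|\le\epsilon_N$ and $\|\xi\|_\infty\le\epsilon_N$. Since $\ell k\le N^2$, we have $\epsilon_N\le C_0\ell\epsilon_N\le10^{-4}/k$. By Proposition \ref{pro:embed}, Lemma \ref{lem:force} applies to $\xi$. Combining it with \eqref{eq:embed} gives all three claims.

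2) We solve the perturbed program of Proposition \ref{pro:embed} by the implicit function theorem. Let $d_i=(2^k+3)^{i-1}$, and assign the weights
\[
\omega(h_{i,j})=d_i,\qquad \omega(f_{i,j})=\omega(g_{i,j})=(2^j+1)d_i,\qquad \omega(w)=3/2,\qquad \omega(z)=d_{k+1}=D .
\]
Each scalar equation has two main monomials; for \eqref{eq:b} and \eqref{eq:c} they are the ones displayed in \eqref{eq:main}. The two have the same weight. For \eqref{eq:a}--\eqref{eq:f}, in order, it is
\[
d_i,\qquad(2^j+2)d_i,\qquad(2^{j+1}+2)d_i,\qquad2d_i,\qquad d_{i+1},\qquad3 .
\]
All these weights are at most $d_{i+1}\le D$. Each monomial omitted in \eqref{eq:main} has weight greater than $d_{i+1}$.

Substitute $s=\tau^2$, and $\xi_e=\tau^{2\omega(\xi_e)}\zeta_e$ for each other unknown. Divide each perturbed equation by $\tau^{2\omega}$, where $\omega$ is the weight of its main monomials. Only nonnegative integer powers of $\tau$ remain. So the result is a smooth system $\Phi(\zeta,\tau,W)=0$ near $(\mathbf 1,0,K^0)$, where $\mathbf 1$ is the all-ones vector.

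At $W=K^0$ we have $\kappa_\mu=1$ and $\beta=0$, and at $\tau=0$ the omitted monomials vanish. Hence $\Phi(\cdot,0,K^0)$ consists of the differences of the main monomials, with $s$ replaced by $1$. It vanishes at $\mathbf 1$. Order the unknowns level by level as
\[
h_{i,1},\dots,h_{i,2k},\ f_{i,0},\ g_{i,0},\ f_{i,1},\ \dots,\ g_{i,k-1},\ f_{i,k},\ h_{i+1,0}\qquad(i=1,\dots,k),
\]
and put $w$ last. Assign the equations \eqref{eq:a}--\eqref{eq:f} to $h_{i,j+1}$, $g_{i,j}$, $f_{i,j+1}$, $f_{i,0}$, $h_{i+1,0}$ and $w$, respectively. This is a bijection. Each component of $\Phi(\cdot,0,K^0)$ involves only its own unknown and earlier ones. So its Jacobian at $\mathbf 1$ is triangular, with diagonal entries $1$ or $2$.

Therefore, for all $(\tau,W)$ near $(0,K^0)$, there is a solution with every $\zeta_e\in[1/2,2]$. For small $\tau>0$ it has $\|\xi\|_\infty\le2s<1$ and $z\ge s^D/2$. Proposition \ref{pro:embed} now gives the required policy.
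\end{proof}

\section{Proofs of Lemma \ref{lem:plant} and Theorem \ref{thm:open}}\label{app:open}

\begin{proof}[Proof of Lemma \ref{lem:plant}]
The product of any two matrices in $\mathcal N$ is zero. Hence $\mathcal N\subseteq\mathcal S$, and $0\in\mathcal K\cap\mathcal S$. Let $P=I+r(1+r)\bar K^\top\bar K$. Then $PV=V$ for all $V\in\mathcal N$. Thus $(rI+P)\bar K=A=PA$ and $I+A^\top PA-A^\top P\bar K=P$. So $P$ solves the Riccati equation, $K_c=\bar K$, and $J_c=\trace P$.

Inequality \eqref{eq:quad} follows from \eqref{eq:diff}, because $P\succeq I$ and $Y\succeq I$. For $\tilde K\in\mathcal N$ we have $Y=I+(A-\tilde K)(A-\tilde K)^\top$. Then $\Delta Y=\Delta$ and $P\Delta=\Delta$, which gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
\emph{Step 1: Reference plants.} For $\gamma\ge0$, let $\theta_\gamma=\theta(K^0-\gamma E,1)$. By \eqref{eq:quad}, the function $J_0(\tilde K)-J_c-2\|\tilde K-K^0+\gamma E\|^2$ is nonnegative on the open set $\mathcal S$ and vanishes at $K^0$. Hence, for the plant $\theta_\gamma$,
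\begin{equation}\label{eq:grad}
\nabla J_0(K^0)=4\gamma E,\qquad\nabla^2J_0(K^0)\succeq4I .
\end{equation}

\emph{Step 2: The open set.} We choose a closed ball $\mathcal B$ around $K^0$ of radius $r_1\le\min\{\epsilon_N,r_0\}$, and an open neighborhood $\mathcal U$ of $\theta_0$. We require the following for every $\theta\in\mathcal U$:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item $\rho(A)<1$, $\mathcal B\subseteq\mathcal S$, and $\nabla^2J_0\succ0$ on $\mathcal B$;
\item $J_0\ge J_0(K^0)+r_1^2/8$ on $\mathcal S\setminus\mathcal B$;
\item some $W_\theta\in\mathcal W$ in the interior of $\mathcal B$, continuous in $\theta$, satisfies $\Pi\nabla J_0(W_\theta)=0$.
\end{enumerate}
Property (i) follows from \eqref{eq:grad} and continuity. Now fix $r_1$ and shrink $\mathcal U$. The Riccati solution depends continuously on the plant, so we may assume $\|K_c-K^0\|\le r_1/2$ and $J_0(K^0)\le J_c+r_1^2/8$. By \eqref{eq:diff}, we may also assume $J_0(\tilde K)\ge J_c+\|\tilde K-K_c\|^2$ on $\mathcal S$. These three inequalities give (ii). Property (iii) follows from \eqref{eq:grad} at $\gamma=0$ and the implicit function theorem on $\mathcal W$. By (i), Assumption \ref{ass:st} holds, and $W_\theta$ is the unique minimizer of $J_0$ on $\mathcal W\cap\mathcal B$.

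Fix $\gamma>0$ with $\theta_\gamma\in\mathcal U$. Since $\Pi E=0$, \eqref{eq:grad} gives $W_{\theta_\gamma}=K^0$. Hence $\theta_\gamma$ belongs to the open set
\[
\mathcal O=\Big\{\theta\in\mathcal U:\ \|\nabla J_0(W_\theta)-4\gamma E\|<\frac{\gamma}{2N}\Big\}.
\]

\emph{Step 3: The gain profile.} Let $\theta\in\mathcal O$, $W=W_\theta$, and $\tilde K=T(L,K)$ with $(L,K)\in\mathcal F$. If $\tilde K\notin\mathcal B$, then $J_0(\tilde K)\ge J_0(W)+r_1^2/8$ by (ii). If $\tilde K\in\mathcal B$, then convexity, (iii) and part 1) of Proposition \ref{pro:cusp} give
\begin{align*}
J_0(\tilde K)-J_0(W)&\ge\langle\nabla J_0(W),\tilde K-W\rangle=\langle\nabla J_0(W),\tilde K-\Pi\tilde K\rangle\\
&\ge4\gamma s-\frac{\gamma}{2N}\cdot4Ns=2\gamma s\ge\frac{\gamma}{36}\|L\|^{-1/D}.
\end{align*}
In the other direction, part 2) gives, for all small $s>0$, a policy in $\mathcal F$ with $\|L\|\le4Ns^{-D}$ and cost $J_0(W)+O(s)$. Therefore $J_*=J_0(W)$ and $\phi(M)=\Theta(M^{-1/D})$. The remaining claims follow from Lemma \ref{lem:profile} with $p=1/D$.
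\end{proof}

\section{Proofs of Theorems \ref{thm:gain} and \ref{thm:np}}\label{app:gain}

Both proofs use the same plant. Take any output of Proposition \ref{pro:embed} and an integer $\Gamma\ge2$. Let $\Lambda=2\Gamma N/\epsilon_N$, which is an integer of size $O(\Gamma N^3)$, and consider $\theta(\Lambda K^0,\Lambda^{-2})$. Its entries are rational numbers of $O(\log(N\Gamma))$ bits. By Lemma \ref{lem:plant}, $J_c\le N+2\|K^0\|^2\le3N^2$. Since $T$ is linear in $K$, \eqref{eq:quad} gives
\begin{equation}\label{eq:scale}
J(L,K)\le\Gamma J_c\quad\Longrightarrow\quad\|T(L,K/\Lambda)-K^0\|\le\frac{\sqrt{3\Gamma}\,N}{\Lambda}\le\epsilon_N .
\end{equation}
If $K^0$ lies in the closure of $\mathcal M$, then so does $K_c=\Lambda K^0$, and hence $J_*=J_c$.

\begin{proof}[Proof of Theorem \ref{thm:gain}]
Use this plant on the squaring graphs. Part 2) of Proposition \ref{pro:cusp} puts $K^0$ in the closure of $\mathcal M$, so $J_*=J_c$. If $J(L,K)\le\Gamma J_c$, then by \eqref{eq:scale} part 1) applies to $(L,K/\Lambda)$, with $0<s\le\epsilon_N\le1/144$. Hence $\|L\|\ge(72s)^{-D}\ge2^D$.
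\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
We reduce from one-in-three satisfiability without negations, which is NP-complete \cite[Problem LO4]{GJ}. An instance is a list of triples from $\{1,\dots,v\}$. The question is whether there are signs $\sigma_1,\dots,\sigma_v$ with exactly one $+1$ in each triple. Let $Z$ be diagonal with unknowns $x_0,\dots,x_v,z$, and take the equations of order one
\[
z-x_0^2=0,\qquad x_i^2-x_0^2=0\ \ (1\le i\le v),\qquad x_0+x_i+x_j+x_l=0\ \text{ for each triple }\{i,j,l\}.
\]
Embed this program with $N=11\ell$, and use the plant above with $\Gamma=2^N$. This takes polynomial time.

Suppose that suitable signs exist. Then $x_0=\tau$, $x_i=\sigma_i\tau$, $z=\tau^2$ solves the program for every $\tau\in(0,1)$. At $W=K^0$ the program is unperturbed. Letting $\tau\to0$ in \eqref{eq:embed} shows that $K^0$ is in the closure of $\mathcal M$. Hence $J_*=J_c$.

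Conversely, suppose that $J_*<\Gamma J_c$. By \eqref{eq:scale} and Proposition \ref{pro:embed}, some $\delta$-perturbation with $\delta=10^{-4}$ has a solution with $z\ne0$ and $\|\xi\|_\infty\le\delta$. The first equation gives $0<|z|\le2x_0^2$. The second gives $|(x_i/x_0)^2-1|\le5\delta$, so $x_i/x_0$ is within $5\delta$ of a sign $\sigma_i$. Dividing the equation of a triple by $x_0$ gives $|1+\sigma_i+\sigma_j+\sigma_l|<1$. This integer is therefore zero, and the triple contains exactly one $+1$.

Finally, $A\in\mathcal N$ gives $A^2=0$. The projection of $K_c$ onto $\mathcal K$ lies in $\mathcal N$, so it solves $\mathbf P_1$ by \eqref{eq:quad}.
\end{proof}

\end{document}
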